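\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newenvironment{intuition}
  {\begin{tcolorbox}[colback=blue!4,colframe=blue!45!black,boxrule=0.6pt]\textbf{Intuition:}}
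  {\end{tcolorbox}}
\newenvironment{takeaway}
  {\begin{tcolorbox}[colback=orange!5,colframe=orange!70!black,boxrule=0.6pt]\textbf{Takeaway:}}
  {\end{tcolorbox}}

\title{\textbf{One Cauchy--Schwarz Step}: A Covariance Perspective on\\ the Noisy Projection Oracle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-regularized post-training projects a noisy target gradient onto a set of directions built from general training data. The main theorem of \citet{hu2026} bounds the root mean squared error of this update by $\sqrt{\cB}+2\sqrt{\cV}$, where $\cB$ is the bias of the set and $\cV$ is its exposed variance. In this work, we prove the theorem at full strength from the definition of a nearest point and a single use of the Cauchy--Schwarz inequality. The saving comes from averaging before estimating: the term that couples the best feasible direction to the noise has mean zero, so it never has to be bounded. The same step gives the stronger bound $\sqrt{\cB+\cV}+\sqrt{\cV}$, which a three-point example attains. We also shorten the derivation of the accompanying convergence theorem and improve both of its constants.
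\end{abstract}

\section{Introduction}\label{sec:intro}
\emph{Post-training} a language model often starts from a few examples of the target task and a large corpus that matches the task only in part. \citet{hu2026} combine the two sources by a projection. The corpus supplies a \emph{feasible set} $U$ of update directions, the target examples supply an estimate $g_\star+\xi$ of the target gradient $g_\star$, and the update $u$ is a point of $U$ nearest to that estimate.

Their main theorem, the \emph{noisy projection oracle inequality}, describes the resulting tradeoff. It controls the mean squared error ($\MSE$) of $u$ through the mean squared distance $\cB$ from $g_\star$ to $U$ and the second moment $\cV$ of $\Pi\xi$, the part of the noise parallel to $U$. The set may be nonconvex, as it is in data selection. Their convergence guarantees are deduced from this theorem.

The original proof is already elementary. However, it bounds the error separately for every realization of the noise, although the theorem concerns an average. It passes to a second projection problem with the same minimizers, applies the triangle inequality twice, and then uses Minkowski's inequality to reach mean squares.

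In this work, we take the average first. If $u^\dagger$ is a point of $U$ nearest to $g_\star$, the argument is
\[
  \MSE-\cB
  \;\le\; 2\,\E\ip{u-u^\dagger}{\Pi\xi}
  \;=\; 2\,\E\ip{u-g_\star}{\Pi\xi}
  \;\le\; 2\sqrt{\MSE\cdot\cV}.
\]
The first step says that $u$ fits the estimate at least as well as $u^\dagger$. The second says that $u^\dagger$ is chosen without seeing the noise, and the third is Cauchy--Schwarz. The outcome reads $(\sqrt{\MSE}-\sqrt{\cV})^2\le\cB+\cV$, which contains the oracle inequality.

This paper contributes the following:
\begin{itemize}[leftmargin=*]
  \item \textbf{Proof.} We prove all parts of the oracle inequality under its original hypotheses, with no auxiliary lemma (Theorem~\ref{thm:oracle}).
  \item \textbf{Convergence.} We obtain the trajectory bound from one convexity step, with no tuned parameter or case distinction, and recover its corollary (Theorem~\ref{thm:traj}, Corollary~\ref{cor:exact}).
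  \item \textbf{Tightness.} We show that both inequalities in the display can be equalities at once, for any $\cB\ge0$ and $\cV>0$ (Proposition~\ref{prop:tight}).
\end{itemize}

\section{Related Work}\label{sec:related}
\subsection{Oracle Inequalities for Least Squares}
The statements we reprove are Theorems~3.4 and~3.5 and Corollary~3.6 of \citet{hu2026}. We take from that paper the definitions, the observation that only $\Pi\xi$ affects a comparison of two feasible directions, and the dimension count for subset averages. The proof of its Proposition~B.5 offers a second route to the oracle inequality. These are the only proofs we know of, and Section~\ref{sec:comparison} compares ours with both.

Our ingredients are classical. Comparing a least squares fit with a fixed competitor gives the \emph{basic inequality} \citep{vandegeer2000}. When $\cB=0$, following it with Cauchy--Schwarz on the projected noise is the textbook analysis of linear regression \citep[Chapter~2]{rigollet2023}. When $\cB>0$, orthogonality handles linear models \citep[Theorem~3.3]{rigollet2023} and convexity handles convex ones \citep{bellec2018}, but a general feasible set has neither structure. We use instead the description of overfitting as a covariance between the fit and the noise \citep{efron2004}. In particular, for isotropic noise, the first two steps of our chain are the excess optimism bound of \citet[Theorem~1]{tibshirani2019} for a family of constant estimators; see also \citet{cauchois2021}. What we add is that one Cauchy--Schwarz step on this covariance proves the theorem of \citet{hu2026}, in its optimal form.

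\subsection{Gradient Descent with Inexact Gradients}
Gradient methods with relative or absolute errors are treated by \citet{polyak1987}, and \citet{vasin2025} give recent results. Like \citet{hu2026}, we use the usual telescoping argument for smooth objectives \citep{ghadimi2013,karimi2016,ajalloeian2020}. Our change to the trajectory proof is a small one, confined to how the relative and absolute errors are separated.

\section{Noisy Projection: A Covariance Analysis}\label{sec:main}
We first fix the setting (Section~\ref{sec:setup}), then state the one-step and trajectory bounds (Section~\ref{sec:results}), and finally discuss their tightness (Section~\ref{sec:tight}). Appendix~\ref{app:proofs} contains complete proofs, which invoke none of the results cited above.

\subsection{Problem Setup}\label{sec:setup}
Let $\cL_\star\colon\R^d\to\R$ be the target loss and $g_\star\coloneqq\nabla\cL_\star(\theta_t)$ its gradient at the current parameters. Step $t$ draws two fresh, independent batches. The training batch $B_t$ has per-sample gradients $g_1,\dots,g_n$ and, for fixed $\theta_t$, determines a nonempty closed set $U_t\subseteq\R^d$. The target batch has $m$ i.i.d.\ gradients with mean $g_\star$ and finite covariance $\Sigma_\star$, whose average is $\hat g_\star=g_\star+\xi$. The update is
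\[
  u_t\in\argmin_{u\in U_t}\norm{u-\hat g_\star}^2,
  \qquad \theta_{t+1}=\theta_t-\eta_tu_t .
\]
As in \citet{hu2026}, nearest points are selected measurably. Any such tie-breaking rule is allowed.

\paragraph{Notation.}
Write $\E_t$ for expectation over both batches, given the history that produced $\theta_t$. By independence,
\begin{equation}\label{eq:noise}
  \E_t[\xi\mid B_t]=0,\qquad \E_t[\xi\xi^\top\mid B_t]=\Sigma_\star/m .
\end{equation}
Let $\Pi$ be the orthogonal projector onto $D_t\coloneqq\Span\{u-u'\colon u,u'\in U_t\}$. The error, the \emph{bias}, and the \emph{exposed variance} are
\[
  \MSE(u_t)\coloneqq\E_t\norm{u_t-g_\star}^2,\qquad
  \cB(U_t)\coloneqq\E_t\min_{u\in U_t}\norm{u-g_\star}^2,\qquad
  \cV(U_t)\coloneqq\E_t\norm{\Pi\xi}^2 .
\]
We drop the arguments when only one feasible set is in play.

\paragraph{Feasible sets.}
Four choices are of interest. The Full-Training set $U_t^{\mathrm{tr}}$ is the single point $\frac1n\sum_ig_i$, and the Target-Only set is $U_t^\star=\R^d$. For $k\in[n]$, the Global Subset set $U_t^{\mathrm{glob}}$ consists of the averages $\frac1k\sum_{i\in S}g_i$ over $S\subseteq[n]$ with $|S|=k$. Given also a partition $G_1,\dots,G_P$ of $[d]$, the Group-Wise Subset set $U_t^{\mathrm{grp}}$ consists of the vectors that agree on each $G_p$ with some element of $U_t^{\mathrm{glob}}$, which may depend on $p$.

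\subsection{One-Step Error and Convergence}\label{sec:results}
\paragraph{One step.}
The oracle inequality itself needs only \eqref{eq:noise}. A tail condition enters in its last part.

\begin{intuition}
The update and the best feasible direction may both be far from $g_\star$, but only the update reacts to the noise. On average, therefore, the price of choosing with a noisy gradient is at most twice the covariance between the update and that noise.
\end{intuition}

\begin{assumption}[Sub-Gaussian noise]\label{ass:subg}
For some $\sigma>0$, we have $\E_te^{\lambda\ip{v}{\xi}}\le e^{\lambda^2\sigma^2/(2m)}$ for all unit vectors $v$ and all $\lambda\in\R$.
\end{assumption}

\begin{theorem}[Noisy projection oracle inequality]\label{thm:oracle}
For every nonempty closed $U_t$ determined by $B_t$,
\begin{equation}\label{eq:oracle}
  \sqrt{\MSE}\;\le\;\sqrt{\cB+\cV}+\sqrt{\cV}\;\le\;\sqrt{\cB}+2\sqrt{\cV},
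\end{equation}
and hence $\MSE\le\cB+4\sqrt{\cB\cV}+4\cV$. The exposed variance equals $\E_t\tr(\Pi\Sigma_\star)/m$. In addition, for every $k$ and every partition:
\begin{enumerate}[label=(\roman*),leftmargin=*]
  \item \textbf{Orderings.} Replacing $U_t$ by a larger set determined by $B_t$ cannot increase $\cB$ or decrease $\cV$. This applies to $U_t^{\mathrm{glob}}\subseteq U_t^{\mathrm{grp}}$. At the extremes, $\cV(U_t^{\mathrm{tr}})=0$ and $\cV(U_t^\star)=\tr(\Sigma_\star)/m$.
  \item \textbf{Exposed-variance bounds.} If Assumption~\ref{ass:subg} holds, then
  \[
    \cV(U_t^{\mathrm{glob}})\le\frac{(n-1)\sigma^2}{m},\qquad
    \cV(U_t^{\mathrm{grp}})\le\frac{\sigma^2}{m}\sum_{p=1}^P\min\{|G_p|,n-1\}\le\frac{P(n-1)\sigma^2}{m}.
  \]
\end{enumerate}
\end{theorem}

Deleting the middle term of \eqref{eq:oracle} leaves exactly Theorem~3.4 of \citet{hu2026}.

\paragraph{Many steps.}
We keep the conventions of that paper: $\theta_0$ and the step sizes are deterministic, and second moments along the trajectory are finite. Put $g_{\star,t}\coloneqq\nabla\cL_\star(\theta_t)$, $\Lambda_T\coloneqq\sum_{t<T}\eta_t$, and $\Delta_t\coloneqq\E\cL_\star(\theta_t)-\inf\cL_\star$.

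\begin{assumption}[Smoothness]\label{ass:smooth}
The loss $\cL_\star$ has a $\beta$-Lipschitz gradient and a finite infimum.
\end{assumption}

\begin{assumption}[Coverage]\label{ass:cover}
Almost surely, every step satisfies $\cB(U_t)\le\rho\norm{g_{\star,t}}^2+b_t^2$ and $\cV(U_t)\le\omega\norm{g_{\star,t}}^2+\varsigma_t^2$, with deterministic $\rho\in[0,1)$ and $\omega,b_t,\varsigma_t\ge0$.
\end{assumption}

Set $q\coloneqq\sqrt\rho+2\sqrt\omega$ and $\phi_t\coloneqq b_t+2\varsigma_t$. Since the square root is subadditive, Assumption~\ref{ass:cover} and \eqref{eq:oracle} give
\begin{equation}\label{eq:relative}
  \sqrt{\MSE(u_t)}\le q\norm{g_{\star,t}}+\phi_t .
\end{equation}

\begin{theorem}[Trajectory bound]\label{thm:traj}
Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:cover} hold, $q<1$, and $0<\eta_t\le1/\beta$. Then for all $T\ge1$,
\[
  \frac{\sum_{t<T}\eta_t\,\E\norm{g_{\star,t}}^2}{\Lambda_T}
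  \le\frac{2}{1-q}\cdot\frac{\Delta_0}{\Lambda_T}
  +\frac{1}{(1-q)^2}\cdot\frac{\sum_{t<T}\eta_t\phi_t^2}{\Lambda_T}.
\]
\end{theorem}

Theorem~3.5 of \citet{hu2026} has the coefficients $4/(1-q^2)$ and $2(1+q^2)/(1-q^2)^2$. Both of ours are smaller, because $1+q<2$ and $(1+q)^2<2(1+q^2)$.

\begin{corollary}[Convergence without a floor]\label{cor:exact}
In Theorem~\ref{thm:traj}, let $b_t=\varsigma_t=0$ and $\eta_t=\eta$ for all $t$. Then $\frac1T\sum_{t<T}\E\norm{g_{\star,t}}^2\le2\Delta_0/(\eta(1-q^2)T)$, and $g_{\star,t}\to0$ almost surely. Suppose further that the Polyak--\L{}ojasiewicz (PL) condition $\norm{\nabla\cL_\star}^2\ge2\mu(\cL_\star-\inf\cL_\star)$ holds on $\R^d$ with $\mu>0$. Then $\Delta_T\le(1-\mu\eta(1-q^2))^T\Delta_0$, and almost surely the iterates have finite path length and converge to a global minimizer.
\end{corollary}

\subsection{Tightness}\label{sec:tight}
This subsection records two by-products, neither of which is needed for the results above.

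\begin{remark}[A weaker coverage requirement]\label{rmk:threshold}
The middle term of \eqref{eq:oracle} gives \eqref{eq:relative} with
\[
  \bar q\coloneqq\sqrt{\rho+\omega}+\sqrt\omega,\qquad
  \bar\phi_t\coloneqq\sqrt{b_t^2+\varsigma_t^2}+\varsigma_t
\]
in place of $q$ and $\phi_t$. The proofs of Theorem~\ref{thm:traj} and Corollary~\ref{cor:exact} use coverage only through \eqref{eq:relative}, so both results hold with these values. The requirement $\sqrt\rho+2\sqrt\omega<1$ then relaxes to $\bar q<1$, which is equivalent to $\rho+2\sqrt\omega<1$.
\end{remark}

\begin{proposition}[Equality]\label{prop:tight}
For all $\rho\ge0$, $\omega>0$, and nonzero $\theta_0\in\R^2$, there is an instance with $\cL_\star(\theta)=\norm\theta^2/2$, three-point feasible sets, and $\eta_t=1/\beta=1$ such that, at every step,
\[
  \cB=\rho\norm{g_{\star,t}}^2,\qquad
  \cV=\omega\norm{g_{\star,t}}^2,\qquad
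  \sqrt{\MSE}=\sqrt{\cB+\cV}+\sqrt{\cV},\qquad
  \norm{g_{\star,t}}=\bar q^{\,t}\norm{\theta_0}.
\]
\end{proposition}

\begin{takeaway}
The first bound in \eqref{eq:oracle} is the best possible in terms of $\cB$ and $\cV$. Likewise, the condition $\rho+2\sqrt\omega<1$ cannot be weakened as long as arbitrary feasible sets and the step size $1/\beta$ are allowed.
\end{takeaway}

\section{Discussion}\label{sec:discussion}
\subsection{Comparison with Earlier Proofs}\label{sec:comparison}
All three proofs start from the optimality of $u_t$ and the identity $\ip{u-u'}{\xi}=\ip{u-u'}{\Pi\xi}$ for $u,u'\in U_t$. Table~\ref{tab:compare} lists what each needs afterwards, apart from scalar algebra. In our case that algebra consists of completing a square and, to return to the original form, using $\sqrt{\cB+\cV}\le\sqrt\cB+\sqrt\cV$. Three estimates become one, and the intermediate bound on $\norm{u_t-g_\star}$ for each realization disappears. The remaining claims of the theorem are all read from the single sum \eqref{eq:basis}, which replaces a matrix computation of the trace and a separate argument about semidefinite projectors.

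\begin{table}[ht]
\centering\small
\caption{Three routes to the oracle inequality. The second row refers to the argument for Proposition~B.5 of \citet{hu2026}, run with one group and a general feasible set.}
\label{tab:compare}
\smallskip
\begin{tabular}{llll}
\toprule
\textbf{Proof} & \textbf{Auxiliary step} & \textbf{Estimates} & \textbf{Bound}\\
\midrule
Their Theorem 3.4 & Equal-minimizers lemma & Triangle (twice), Minkowski & $\sqrt\cB+2\sqrt\cV$\\
Their Prop.\ B.5 & Division by a sum of norms & Cauchy--Schwarz, triangle, Minkowski & $\sqrt\cB+2\sqrt\cV$\\
This paper & A term has mean zero & Cauchy--Schwarz & $\sqrt{\cB+\cV}+\sqrt\cV$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Role of Independence}
Our cancellation uses $\E_t[\xi\mid B_t]=0$. This is part of the original setting, where independence of the batches also underlies the trace formula for $\cV$. The earlier proofs do not exploit it in the main inequality, so they yield in passing a deterministic bound that remains valid for biased noise. That bound is not part of the theorem, and our argument does not reproduce it.

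\section{Conclusion}
In this work, we proved the noisy projection oracle inequality by bounding the excess error with a covariance and applying Cauchy--Schwarz once. The argument needs fewer estimates than the earlier ones and gives the optimal dependence on bias and exposed variance. The convergence guarantees follow with smaller constants and under a weaker coverage condition.

\appendix
\section{Omitted Details from Section~\ref{sec:main}}\label{app:proofs}
Appendix~\ref{app:one} proves the main theorem, Appendix~\ref{app:traj} derives the convergence results, and Appendix~\ref{app:tight} gives the equality example.

\subsection{One-Step Analysis}\label{app:one}
\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
\emph{The inequality.}
We may assume $\cB<\infty$. Let $u^\dagger$ be a point of $U_t$ nearest to $g_\star$, selected as a function of $B_t$. Then $u^\dagger$ and $\xi$ are square integrable, and so is $u_t$, because
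\[
  \norm{u_t-g_\star-\xi}^2\le\norm{u^\dagger-g_\star-\xi}^2 .
\]
Expanding the squares and using $u_t-u^\dagger\in D_t$ gives $\norm{u_t-g_\star}^2-\norm{u^\dagger-g_\star}^2\le2\ip{u_t-u^\dagger}{\Pi\xi}$. Since $B_t$ determines $u^\dagger$ and $\Pi$, \eqref{eq:noise} gives $\E_t\ip{u^\dagger-g_\star}{\Pi\xi}=0$. Hence, by Cauchy--Schwarz,
\[
  \MSE-\cB
  \le2\,\E_t\ip{u_t-u^\dagger}{\Pi\xi}
  =2\,\E_t\ip{u_t-g_\star}{\Pi\xi}
  \le2\sqrt{\MSE\cdot\cV}.
\]
That is, $(\sqrt{\MSE}-\sqrt\cV)^2\le\cB+\cV\le(\sqrt\cB+\sqrt\cV)^2$, which proves \eqref{eq:oracle}.

\emph{The trace formula.}
Given $B_t$, take an orthonormal basis $v_1,\dots,v_r$ of $D_t$. By \eqref{eq:noise},
\begin{equation}\label{eq:basis}
  \E_t\bigl[\norm{\Pi\xi}^2\mid B_t\bigr]
  =\frac1m\sum_{j=1}^rv_j^\top\Sigma_\star v_j
  =\frac1m\tr(\Pi\Sigma_\star),
\end{equation}
and $\cV$ is the average of this quantity over $B_t$.

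\emph{Part (i).}
Enlarging $U_t$ cannot increase its distance from $g_\star$. It also enlarges $D_t$, and extending the basis adds nonnegative terms to \eqref{eq:basis}. For $U_t^{\mathrm{tr}}$ we have $\Pi=0$, and for $U_t^\star$ we have $\Pi=I$.

\emph{Part (ii).}
Comparing the $\lambda^2$ terms at $\lambda=0$ in Assumption~\ref{ass:subg} gives $v^\top\Sigma_\star v\le\sigma^2$ for every unit vector $v$, so \eqref{eq:basis} is at most $r\sigma^2/m$. On the coordinates $G_p$, every element of $U_t^{\mathrm{grp}}$ lies in the affine hull of the $n$ restricted gradients. This hull has dimension at most $\min\{|G_p|,n-1\}$, and $r$ is at most the sum of these dimensions. The set $U_t^{\mathrm{glob}}$ is the case $P=1$.
\end{proof}

\subsection{Trajectory Analysis}\label{app:traj}
\begin{proof}[Proof of Theorem~\ref{thm:traj}]
Smoothness and $\beta\eta_t\le1$ give
\[
  \cL_\star(\theta_{t+1})-\cL_\star(\theta_t)
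  \le-\eta_t\ip{g_{\star,t}}{u_t}+\frac{\eta_t}2\norm{u_t}^2
  =\frac{\eta_t}2\bigl(\norm{u_t-g_{\star,t}}^2-\norm{g_{\star,t}}^2\bigr).
\]
Taking expectations and inserting \eqref{eq:relative}, we get
\begin{equation}\label{eq:descent}
  \Delta_{t+1}-\Delta_t\le\frac{\eta_t}2\,\E\bigl[(q\norm{g_{\star,t}}+\phi_t)^2-\norm{g_{\star,t}}^2\bigr].
\end{equation}
Convexity of the square, with weights $q$ and $1-q$, gives $(qx+\phi)^2\le qx^2+\phi^2/(1-q)$. Therefore
\[
  (1-q)\,\eta_t\,\E\norm{g_{\star,t}}^2\le2(\Delta_t-\Delta_{t+1})+\frac{\eta_t\phi_t^2}{1-q}.
\]
Sum over $t<T$, use $\Delta_T\ge0$, and divide by $(1-q)\Lambda_T$.
\end{proof}

The corollary follows by the standard argument, essentially as in \citet{hu2026}.

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
With $c\coloneqq\eta(1-q^2)/2$, inequality \eqref{eq:descent} reads $c\,\E\norm{g_{\star,t}}^2\le\Delta_t-\Delta_{t+1}$. Thus $\E\sum_t\norm{g_{\star,t}}^2\le\Delta_0/c$. This gives the rate and shows that $g_{\star,t}\to0$ almost surely.

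Under the PL condition, the same inequality gives $0\le\Delta_{t+1}\le(1-2\mu c)\Delta_t$. Either $\Delta_0=0$ and every $\Delta_t$ vanishes, or $0\le1-2\mu c<1$. In both cases $\Delta_T\le(1-2\mu c)^T\Delta_0$ and $\sum_t\sqrt{\Delta_t}<\infty$. By \eqref{eq:relative} and Jensen's inequality, $\E_t\norm{u_t}\le(1+q)\norm{g_{\star,t}}$, so
\[
  \E\sum_t\norm{\theta_{t+1}-\theta_t}
  \le\eta(1+q)\sum_t\E\norm{g_{\star,t}}
  \le\eta(1+q)\sum_t\sqrt{\Delta_t/c}<\infty .
\]
Almost surely, then, the path has finite length and converges. The gradient vanishes at the limit by continuity, and the PL condition makes the limit a global minimizer.
\end{proof}

\subsection{The Equality Example}\label{app:tight}
\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Take $m=1$ and the sample loss $\ell(\theta;z)=(1+z\sqrt\omega)\norm\theta^2/2$, where $z$ is a uniform random sign. At $\theta_t=\theta\ne0$ we have $g_\star=\theta$ and $\xi=z\sqrt\omega\,\theta$. Let $\theta^\perp$ be $\theta$ rotated by a right angle, and put
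\[
  U_t=\bigl\{(1+\bar q)\theta,\ (1-\bar q)\theta,\ \theta+\sqrt\rho\,\theta^\perp\bigr\}
\]
for every training batch, with ties broken in the listed order. Since $\bar q>\sqrt\rho$, the third point is nearest to $g_\star$, so $\cB=\rho\norm\theta^2$. Since $\theta\in D_t$, we have $\cV=\omega\norm\theta^2$.

The estimate $\hat g_\star=(1+z\sqrt\omega)\theta$ lies at distance $\sqrt{\rho+\omega}\,\norm\theta$ from both $(1+z\bar q)\theta$ and the third point, and farther from $(1-z\bar q)\theta$. Hence $u_t=(1+z\bar q)\theta$ and
\[
  \sqrt{\MSE}=\bar q\norm\theta=\sqrt{\cB+\cV}+\sqrt\cV .
\]
Finally, $\theta_{t+1}=\theta-u_t=-z\bar q\,\theta\ne0$, so $\norm{g_{\star,t}}=\bar q^{\,t}\norm{\theta_0}$ by induction.
\end{proof}

\end{document}
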